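\documentclass[fleqn,12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\smax}{s_{\max}}

\title{\textbf{A Short Proof of Lp- and Risk Consistency\\ of Localized SVMs}}
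\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A localized support vector machine (SVM) fits a kernel estimator on each of several, possibly overlapping, regions of the input space and combines the results. K\"ohler proved that such predictors are $L_p$- and risk consistent for convex, distance-based losses of growth type $p$, even when regions and kernels vary with the sample size. We give a short, self-contained proof of both theorems. It applies one truncated leave-one-out inequality in each region and adds up the resulting bounds. It needs no theoretical SVMs, no representer theorem and no concentration inequality in Hilbert space. A single weaker condition replaces the various original conditions on the local sample sizes.

\vspace*{1ex}\noindent\textbf{Keywords:} localized learning, consistency, support vector machines, leave-one-out, stability
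\end{abstract}

\section{Introduction}\label{sec:intro}

Support vector machines (SVMs), understood here as minimizers of a regularized empirical risk over a reproducing kernel Hilbert space, are a standard tool of nonparametric regression, cf.\ \citet{steinwart2008}. Training one SVM per region of the input space makes them cheaper to compute and lets the hyperparameters vary from place to place. \citet[Theorems~4.3 and~4.6]{koehler2023a} showed that these localized SVMs are consistent in great generality: their risk tends to the Bayes risk, and they tend to the Bayes function in $L_p$ if that function is unique. The outputs may be unbounded, the loss need not be smooth or Lipschitz continuous, and the regions may overlap and grow in number.

Our aim is a simpler proof of these two theorems. The original proof shows that the empirical SVMs of all regions are simultaneously close, in Hilbert space norm, to their population counterparts. Consistency requires much less, namely an upper bound on a sum of local risks. We obtain this bound directly by leaving out one observation. The same argument serves for every growth type $p$, for disjoint and overlapping regions, and for unique and non-unique Bayes functions. We also prove the passage from risk to $L_p$-convergence, for which the original relies on a companion paper.

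Section~\ref{sec:pre} fixes notation and collects elementary facts. Section~\ref{sec:loc} reviews earlier work and defines localized SVMs. The theorems are stated in Section~\ref{sec:cons} and discussed in Section~\ref{sec:disc}. Appendix~\ref{sec:aux} contains two lemmas, from which Appendix~\ref{sec:proofs} derives the theorems.

\section{Prerequisites}\label{sec:pre}

The following setting is used in the whole paper.

\begin{assumption}\label{ass:space}
Let $\X$ be a measurable space, $\Y\subseteq\R$ a closed set, and $\P$ a probability measure on $\X\times\Y$ with marginal $\P^X$ on $\X$. The training set $D_n$ consists of the first $n$ terms of an i.i.d.\ sequence with distribution $\P$.
\end{assumption}

\begin{definition}\label{def:loss}
A convex, distance-based loss has the form $L(y,t)=\psi(y-t)$ with $\psi\colon\R\to[0,\infty)$ convex and $\psi(0)=0$. It is of growth type $p\in[1,\infty)$ if, for some $c>0$,
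\begin{align}\label{eq:growth}
\psi(u)\le c\,(1+|u|^p)\quad\text{and}\quad |u|^p\le c\,(1+\psi(u))\qquad\forall\,u\in\R\,.
\end{align}
\end{definition}

We fix such a loss. By convexity, the slopes of $\psi$ on $[-b,b]$ lie between $-\psi(-2b)/b$ and $\psi(2b)/b$. Taking $b=1+|u|+|v|$ and enlarging $c$, we may therefore also assume
\begin{align}\label{eq:lip}
|\psi(u)-\psi(v)|\le c\,(1+|u|+|v|)^{p-1}\,|u-v|\qquad\forall\,u,v\in\R\,.
\end{align}

For a measurable function $f$ and a distribution $\Q$ of $z=(x,y)$, write
\begin{align*}
\psi_f(z):=\psi(y-f(x))\,,\qquad \risk_\Q(f):=\int\psi_f\diff\Q\,,\qquad |\Q|_p^p:=\int|y|^p\diff\Q\,.
\end{align*}
The \textit{Bayes risk} $\risk^*$ is the infimum of the \textit{risk} $\risk_\P(f)$ over all measurable $f\colon\X\to\R$, and a \textit{Bayes function} $f^*$ is one that attains it. We denote the \textit{excess risk} by $\exc(f):=\risk_\P(f)-\risk^*$. If $|\P|_p<\infty$, then \eqref{eq:growth} shows that $\risk_\P(f)$ is finite exactly for $f\in L_p(\P^X)$, and \eqref{eq:lip} together with H\"older's inequality shows that $\risk_\P$ is continuous on $L_p(\P^X)$.

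Let $k$ be a measurable kernel with $\|k\|_\infty:=\sup_x\sqrt{k(x,x)}<\infty$ and with separable reproducing kernel Hilbert space (RKHS) $H$. We use two basic properties of RKHSs. First, every $f\in H$ is measurable and satisfies $|f(x)|\le\|k\|_\infty\|f\|_H$. Second, the RKHS of $k|_{A\times A}$ consists of the restrictions $f|_A$ with $f\in H$, and the norm of $f|_A$ is at most $\|f\|_H$ \citep[Part~I, Section~5]{aronszajn1950}.

Given $\lambda>0$, the \textit{SVM} $f_D$ of a sample $D=(z_1,\dots,z_d)$ minimizes
\begin{align*}
F(h):=\frac1d\sum_{t=1}^d\psi_h(z_t)+\lambda\|h\|_H^2
\end{align*}
over $H$. Any $F$ that is the sum of $\lambda\|\cdot\|_H^2$ and a nonnegative, continuous, convex function has a unique minimizer $f$, and
\begin{align}\label{eq:strong}
\lambda\|h-f\|_H^2\le F(h)-F(f)\qquad\forall\,h\in H\,.
\end{align}
Indeed, $F((1-a)g+ah)\le(1-a)F(g)+aF(h)-a(1-a)\lambda\|h-g\|_H^2$ for $a\in[0,1]$. The choice $a=1/2$ shows that minimizing sequences converge, and $g=f$, $a\downarrow0$ gives \eqref{eq:strong}. Moreover, $f_D$ is measurable in $D$: by \eqref{eq:strong}, it is the limit as $N\to\infty$ of the first element of a fixed dense sequence in $H$ at which $F$ is below $\inf F+1/N$.

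\section{Localized Approach}\label{sec:loc}

Section~\ref{sec:overview} describes the existing proof and the sources of the ideas used here. Section~\ref{sec:locpre} gives the formal definitions.

\subsection{Overview of existing results and proofs}\label{sec:overview}

For a single SVM, risk consistency with losses of growth type $p$ and unbounded outputs is due to \citet{christmann2007}. Among the results on localized SVMs, \citet{hable2013} treats nearest neighbor regions with bounded outputs, \citet{meister2016} derive learning rates for least squares, and \citet{dumpert2018} treat fixed regions with Lipschitz continuous losses. The work closest to ours is \citet{koehler2023a}, later published as \citet{koehler2024}; see also the thesis \citet{koehler2025}. Our statement numbers and comparisons refer to the preprint. We know of no earlier proof of its theorems by a different route.

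That proof follows \citet{christmann2007} in passing through the \textit{theoretical SVMs}, which minimize the regularized population risks. Their distance from the empirical SVMs is controlled by a consequence of the general representer theorem and by a deviation inequality for Hilbert space valued means \citep[Corollary~5.11 and Lemma~9.2]{steinwart2008}. A second lemma analyzes their risk by means of inner risks and further auxiliary SVMs. A third converts distances into risk differences and treats partitions separately. Finally, \citet[Theorems~3.2 and~3.4]{koehler2023b} supplies the link between the two types of consistency.

We use none of these results, but several of our ideas have clear precedents. Bounding the effect of one observation by strong convexity and then using exchangeability is the stability method of \citet{bousquet2002} and \citet{zhang2003}; see also \citet{mourtada2022} for ridge regression. Lemma~\ref{lem:loo} is a variant of Zhang's leave-one-out bound. We combine it with truncation, a classical device for unbounded outputs \citep{gyorfi2002}, applied only to the norm of the SVM and to the omitted output. The use of convexity, bounded overlap and one global comparison function per kernel family comes from the proof of Lemma~A.2 in \citet{koehler2023a}. The convergence statement of our Lemma~\ref{lem:bayes} is a case of \citet[Theorem~3.2]{koehler2023b}. We prove it with the maximum--minimum identity familiar from lattice optimization \citep{topkis1978} and the form of dominated convergence in \citet{pratt1960}.

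\subsection{Prerequisites regarding localized SVMs}\label{sec:locpre}

We adopt the framework of \citet{koehler2023a}, without its topological assumptions on $\X$ and the regions. For each $n\in\N$, a \textit{regionalization} $\X_{n,1},\dots,\X_{n,m_n}$ is given such that:
\begin{description}
\item[(R1)] The regions are measurable subsets of $\X$ and cover $\X$.
\item[(R2)] No point lies in more than $\smax$ of them, where $\smax$ does not depend on $n$.
\item[(R3)] The sequence of regionalizations is independent of the training data.
\end{description}
Let $I_n:=\{i:\P^X(\X_{n,i})>0\}$ and $\tilde m_n:=|I_n|\ge1$. For $i\in I_n$, let $\P_{n,i}$ be $\P$ conditioned on $\X_{n,i}\times\Y$.

Each region has a regularization parameter $\lambda_{n,i}>0$ and a kernel $k_{n,i}$ with RKHS $H_{n,i}$. The \textit{local SVM} $f_{n,i}$ is the corresponding SVM of the $d_{n,i}$ observations of $D_n$ that fall into $\X_{n,i}\times\Y$, with $f_{n,i}:=0$ if $d_{n,i}=0$. We extend it by zero to $\X$. The \textit{localized SVM} is
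\begin{align}\label{eq:locsvm}
\hat f_n:=\sum_{i=1}^{m_n}w_{n,i}\,f_{n,i}\,,\qquad\text{where}\quad 0\le w_{n,i}\le\one_{\X_{n,i}}\quad\text{and}\quad\sum_{i=1}^{m_n}w_{n,i}=1
\end{align}
for measurable weight functions $w_{n,i}$ on $\X$. The kernels are drawn from families of the following kind \citep[Definition~3.3]{koehler2023a}.

\begin{definition}\label{def:family}
Let $J$ be an index set containing $0$. Kernels $(k^{(r)})_{r\in J}$ with RKHSs $(H^{(r)})_{r\in J}$ form a family of type $(\beta^{(r)})_{r\in J}$, $\beta^{(r)}\in(0,\infty)$, if every $f\in H^{(0)}$ belongs to every $H^{(r)}$ and satisfies $\|f\|_{H^{(r)}}\le\beta^{(r)}\|f\|_{H^{(0)}}$.
\end{definition}

\section{Consistency of Localized SVMs}\label{sec:cons}

Both theorems are stated under the following assumptions, all of which are also made by \citet{koehler2023a}.

\begin{assumption}\label{ass:main}\leavevmode
\begin{itemize}
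\item The loss is convex, distance-based and of growth type $p\in[1,\infty)$.
\item The regions satisfy \textbf{(R1)}--\textbf{(R3)}, and the weights are as in \eqref{eq:locsvm}.
\item For $j=1,\dots,\ell$, $(k^{(j,r)})_r$ is a family of type $(\beta^{(j,r)})_r$ of measurable kernels on $\X$ with separable RKHSs $H^{(j,r)}$. Each $H^{(j,0)}$ is dense in $L_p(\P^X)$, and $\kappa:=\sup_{j,r}\|k^{(j,r)}\|_\infty<\infty$.
\item Each $k_{n,i}$ is the restriction to $\X_{n,i}\times\X_{n,i}$ of some $k^{(j,r)}$. We write $\beta_{n,i}$ for the corresponding $\beta^{(j,r)}$.
\item $|\P|_p<\infty$ and $\sup_{n\in\N,\,i\in I_n}|\P_{n,i}|_p<\infty$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:random}
The sizes $d_{n,i}$ are random. We require the limits in \eqref{eq:cond} below only in probability, which covers sure and almost sure convergence. Besides being fixed in advance, $\lambda_{n,i}$ and $k_{n,i}$ may be chosen as functions of the regionalization and of $d_{n,i}$. For disjoint regions they may depend on all the sizes $d_{n,1},\dots,d_{n,m_n}$; one then conditions on this whole vector in Appendix~\ref{sec:proofs}.
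\end{remark}

The first theorem concerns $L_p$-consistency.

\begin{theorem}\label{thm:lp}
Let Assumptions~\ref{ass:space} and~\ref{ass:main} hold. Suppose that all $\lambda_{n,i}$ lie in a bounded interval $(0,C)$ and that, as $n\to\infty$,
\begin{align}\label{eq:cond}
\max_{i\in I_n}\beta_{n,i}^2\lambda_{n,i}\to0\qquad\text{and}\qquad\min_{i\in I_n}\frac{\lambda_{n,i}^{p}\,d_{n,i}}{\tilde m_n^{\,p-1}}\to\infty\,.
\end{align}
If the Bayes function $f^*$ is $\P^X$-a.s.\ unique, then $\|\hat f_n-f^*\|_{L_p(\P^X)}\to0$ in probability.
\end{theorem}

Risk consistency holds under the same conditions and does not require uniqueness.

\begin{theorem}\label{thm:risk}
Let Assumptions~\ref{ass:space} and~\ref{ass:main} hold. If all $\lambda_{n,i}$ lie in a bounded interval $(0,C)$ and satisfy \eqref{eq:cond}, then $\risk_\P(\hat f_n)\to\risk^*$ in probability.
\end{theorem}

\begin{remark}\label{rem:compare}
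These statements contain Theorems~4.3 and~4.6 of \citet{koehler2023a}, including both special cases of the latter. In place of the second condition in \eqref{eq:cond}, those results assume
\begin{align*}
\min_{i,j\in I_n}\frac{\lambda_{n,j}^{p_3^*}\,\lambda_{n,i}^{p_1^*}\,d_{n,i}}{\tilde m_n^{\,p_2^*}}\to\infty\,.
\end{align*}
Depending on the case, $p_1^*$ is $\max\{p+1,p(p+1)/2\}$ or $\max\{2p,p^2\}$, and $p_3^*$ is $0$ or $\max\{p-1,p(p-1)/2\}$. Further, $p_2^*=\max\{2(p-1)/p,p-1\}$ for $p>1$, and $p_2^*>0$ is arbitrary for $p=1$. In every case $p_1^*>p$, $p_2^*\ge p-1$ and $p_3^*\ge0$. The displayed quotient is thus at most $C^{p_1^*+p_3^*-p}\,\lambda_{n,i}^pd_{n,i}/\tilde m_n^{\,p-1}$, so each of the original conditions implies ours.
\end{remark}

\begin{example}
For the pinball loss ($p=1$), the second condition in \eqref{eq:cond} reads $\min_i\lambda_{n,i}d_{n,i}\to\infty$. The original requirement is $\min_i\lambda_{n,i}^2d_{n,i}/\tilde m_n^{\,\delta}\to\infty$ for some $\delta>0$. For the least squares loss ($p=2$), $\lambda_{n,i}^2d_{n,i}/\tilde m_n$ takes the place of $\lambda_{n,i}^3d_{n,i}/\tilde m_n$.
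\end{example}

\section{Discussion}\label{sec:disc}

Consistency of localized SVMs follows from an expected risk bound for a single SVM. The reason is that the excess risk of a function is a nonnegative measure on the input space, so adding up local bounds costs only the factor $\smax$. The number of regions enters once, in a union bound for the norms of the local SVMs. These norms matter only through the slope of the loss, which explains why $\tilde m_n$ disappears from \eqref{eq:cond} for $p=1$. The weaker condition on the regularization parameters is a by-product of the shorter proof, and we do not claim that its exponents are optimal.

\appendix

\section{Auxiliary Results}\label{sec:aux}

In both lemmas, the loss is as in Definition~\ref{def:loss}. Neither involves localization.

\begin{lemma}\label{lem:loo}
Let $H$ be the separable RKHS of a measurable kernel with $\|k\|_\infty\le\kappa$. Let $f_D$ be the SVM, with parameter $\lambda>0$, of $d\ge1$ independent observations from a distribution $\Q$ with $|\Q|_p<\infty$. Then, for all $B\ge1$ and $g\in H$,
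\begin{align}
&\Pr\big(\|f_D\|_H>B\big)\le\frac{\risk_\Q(0)}{\lambda B^2}\,,\label{eq:norm}\\
&\E\big[\risk_\Q(f_D)\,\one_{\{\|f_D\|_H\le B\}}\big]\le\risk_\Q(g)+\lambda\|g\|_H^2+\frac{KB^{2p-2}}{\lambda d}+K\int_{\{|y|>B\}}|y|^p\diff\Q\,,\label{eq:loo}
\end{align}
where $K>0$ depends only on $c$, $p$ and $\kappa$.
\end{lemma}

\begin{proof}
Comparison with the zero function gives $\lambda\|f_D\|_H^2\le\frac1d\sum_{t=1}^d\psi(y_t)$, so \eqref{eq:norm} follows from Markov's inequality.

For \eqref{eq:loo}, take $d+1$ independent observations $z_0,\dots,z_d$ from $\Q$. Let $\bar f$ and $f_t$ be the minimizers of
\begin{align*}
F(h):=\frac1d\sum_{t=0}^d\psi_h(z_t)+\lambda\|h\|_H^2\qquad\text{and}\qquad F_t(h):=F(h)-\frac1d\,\psi_h(z_t)\,.
\end{align*}
Thus $f_t$ is the SVM of the $d$ observations other than $z_t$. Put $\Delta_t:=\psi_{f_t}(z_t)-\psi_{\bar f}(z_t)$. By \eqref{eq:strong},
\begin{align}\label{eq:stab}
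\lambda\|\bar f-f_t\|_H^2\le F_t(\bar f)-F_t(f_t)=F(\bar f)-F(f_t)+\frac{\Delta_t}{d}\le\frac{\Delta_t}{d}\,.
\end{align}

Suppose that $\|f_t\|_H\le B$, so that the residual $u:=y_t-f_t(x_t)$ satisfies $|u|\le|y_t|+\kappa B$. If $|y_t|>B$, then $\Delta_t\le\psi(u)\le K|y_t|^p$ by \eqref{eq:growth}. If $|y_t|\le B$, then \eqref{eq:lip} bounds the right derivative of $\psi$ by $|\psi'(u)|\le c\,(3+2\kappa)^{p-1}B^{p-1}$. Convexity and \eqref{eq:stab} give
\begin{align*}
\Delta_t\le|\psi'(u)|\cdot|\bar f(x_t)-f_t(x_t)|\le|\psi'(u)|\,\kappa\,\sqrt{\Delta_t/(\lambda d)}\,,
\end{align*}
and hence $\Delta_t\le\kappa^2\psi'(u)^2/(\lambda d)\le KB^{2p-2}/(\lambda d)$. Since $\psi\ge0$, we have in all cases
\begin{align*}
\psi_{f_t}(z_t)\,\one_{\{\|f_t\|_H\le B\}}\le\psi_{\bar f}(z_t)+\frac{KB^{2p-2}}{\lambda d}+K|y_t|^p\,\one_{\{|y_t|>B\}}\,.
\end{align*}

Now take expectations and average over $t=0,\dots,d$. As $f_t$ is independent of $z_t$ and distributed like $f_D$, the left side becomes that of \eqref{eq:loo}. On the right side, use $\sum_t\psi_{\bar f}(z_t)\le dF(\bar f)\le dF(g)$ and $\E[dF(g)]=(d+1)\risk_\Q(g)+d\lambda\|g\|_H^2$.
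\end{proof}

\begin{lemma}\label{lem:bayes}
If $|\P|_p<\infty$, then a Bayes function $f^*\in L_p(\P^X)$ exists. If it is $\P^X$-a.s.\ unique, then $\exc(f_n)\to0$ implies $\|f_n-f^*\|_{L_p(\P^X)}\to0$ for any measurable functions $f_n$.
\end{lemma}

\begin{proof}
Note that $\risk^*\le\risk_\P(0)<\infty$. Pointwise maxima and minima satisfy $\psi_{f\vee g}+\psi_{f\wedge g}=\psi_f+\psi_g$. Since excess risks are nonnegative, both $\exc(f\vee g)$ and $\exc(f\wedge g)$ are at most $\exc(f)+\exc(g)$.

Take any sequence with $\sum_n\exc(f_n)<\infty$; such sequences exist by the definition of $\risk^*$. By \eqref{eq:growth}, setting $\psi(\pm\infty):=\infty$ extends $\psi$ continuously to $[-\infty,\infty]$. Two applications of Fatou's lemma give
\begin{align*}
\exc\Big(\limsup_{n\to\infty}f_n\Big)\le\liminf_{N\to\infty}\,\liminf_{M\to\infty}\,\exc(f_N\vee\dots\vee f_M)\le\lim_{N\to\infty}\sum_{n\ge N}\exc(f_n)=0\,.
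\end{align*}
Thus $\limsup_nf_n$ is a.s.\ finite and a.s.\ equal to a Bayes function, which lies in $L_p(\P^X)$ because its risk is finite. Using minima, the same holds for $\liminf_nf_n$.

Now let $f^*$ be unique and $\exc(f_n)\to0$. Every subsequence has a further one with summable excess risks, so we may assume $\sum_n\exc(f_n)<\infty$. The preceding paragraph then shows that $f_n\to f^*$ a.s. By \eqref{eq:growth},
\begin{align*}
|f_n-f^*|^p\le h_n:=2^{p-1}c\,(2+\psi_{f_n}+\psi_{f^*})\,.
\end{align*}
Here $h_n\to h:=2^pc\,(1+\psi_{f^*})$ a.s.\ and $\int h_n\diff\P\to\int h\diff\P<\infty$. Fatou's lemma for $h_n-|f_n-f^*|^p$ yields $\limsup_n\int|f_n-f^*|^p\diff\P^X\le0$.
\end{proof}

\section{Proofs}\label{sec:proofs}

We prove risk consistency first, since $L_p$-consistency follows from it.

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
It suffices to treat fixed regionalizations. Indeed, by passing to subsequences we may assume that \eqref{eq:cond} holds almost surely. By \textbf{(R3)} we can then condition on the regionalizations and afterwards apply dominated convergence.

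\smallskip\noindent\textit{Step 1: The excess risk as a measure.}
Fix a Bayes function $f^*$ by Lemma~\ref{lem:bayes}. For $f\in L_p(\P^X)$ and measurable $A\subseteq\X$, let
\begin{align*}
\nu_f(A):=\int_{A\times\Y}(\psi_f-\psi_{f^*})\diff\P=\exc\big(f\one_A+f^*\one_{\X\setminus A}\big)\ge0\,.
\end{align*}
Then $\nu_f$ is a measure on $\X$ of total mass $\exc(f)$ that vanishes on $\P^X$-null sets. By \eqref{eq:locsvm} and the convexity of $\psi$,
\begin{align}\label{eq:glue}
\exc(\hat f_n)\le\sum_{i=1}^{m_n}\int w_{n,i}\diff\nu_{f_{n,i}}\le\sum_{i\in I_n}\nu_{f_{n,i}}(\X_{n,i})\,.
\end{align}

\smallskip\noindent\textit{Step 2: Choices that do not depend on $n$.}
Let $\eps>0$. Since $\risk_\P$ is continuous on $L_p(\P^X)$ and each $H^{(j,0)}$ is dense, there are $g_j\in H^{(j,0)}$ with $\sum_{j=1}^\ell\exc(g_j)\le\eps$. Let $K$ be the constant of Lemma~\ref{lem:loo}. By \eqref{eq:growth} and the moment assumptions, there is $T\ge C$ with
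\begin{align*}
\sup_{n\in\N,\,i\in I_n}\risk_{\P_{n,i}}(0)\le\eps T\qquad\text{and}\qquad K\int_{\{y^2>T/C\}}|y|^p\diff\P\le\eps\,.
\end{align*}
All local errors will be bounded in terms of the single measure
\begin{align*}
\mu(A):=\sum_{j=1}^\ell\nu_{g_j}(A)+\eps\,\P^X(A)+K\int_{A\times\{y^2>T/C\}}|y|^p\diff\P\,,
\end{align*}
whose total mass is at most $3\eps$.

\smallskip\noindent\textit{Step 3: One region.}
We now drop the index $n$ from all local quantities. For $i\in I_n$, put $\pi_i:=\P^X(\X_i)$ and
\begin{align*}
B_i^2:=\frac{T\tilde m_n}{\lambda_i}\ge\frac TC\ge1\,,\qquad
\eta_i:=\beta_i^2\lambda_i\max_j\|g_j\|_{H^{(j,0)}}^2+\frac{KB_i^{2p-2}}{\lambda_id_i}\,,
\end{align*}
with $\eta_i:=\infty$ if $d_i=0$. The last summand equals $KT^{p-1}\tilde m_n^{\,p-1}/(\lambda_i^pd_i)$, so $\max_i\eta_i\to0$ in probability by \eqref{eq:cond}. Define the events
\begin{align*}
G_i:=\big\{\eta_i\le\eps,\ \|f_i\|_{H_i}\le B_i\big\}\,,\qquad G:=\bigcap_{i\in I_n}G_i\,.
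\end{align*}

Conditionally on $d_i$, the observations in region $i$ are i.i.d.\ with distribution $\P_i$, while $\lambda_i$, $k_i$, $B_i$ and $\eta_i$ are constant. Hence Lemma~\ref{lem:loo} applies conditionally whenever $d_i\ge1$; otherwise $f_i=0$. By \eqref{eq:norm}, $\Pr(\|f_i\|_{H_i}>B_i)\le\eps/\tilde m_n$. For all large $n$, therefore,
\begin{align}\label{eq:good}
\Pr(G^c)\le\eps+\Pr\big(\max\nolimits_i\eta_i>\eps\big)\le2\eps\,.
\end{align}

Next, let $j$ index the family that $k_i$ comes from. By Definition~\ref{def:family} and the restriction property of RKHSs, $g:=g_j|_{\X_i}$ lies in $H_i$ and $\|g\|_{H_i}\le\beta_i\|g_j\|_{H^{(j,0)}}$. Also, $\pi_i\risk_{\P_i}(g)=\pi_i\risk_{\P_i}(f^*)+\nu_{g_j}(\X_i)$. If $\eta_i\le\eps$, the two middle terms on the right side of \eqref{eq:loo} add up to at most $\eps$, and if $\eta_i>\eps$, then $\one_{G_i}=0$. Multiplying \eqref{eq:loo} by $\pi_i$ and averaging over $d_i$ thus gives
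\begin{align*}
\E\big[\pi_i\risk_{\P_i}(f_i)\,\one_{G}\big]\le\E\big[\pi_i\risk_{\P_i}(f_i)\,\one_{G_i}\big]\le\pi_i\risk_{\P_i}(f^*)+\mu(\X_i)\,.
\end{align*}
Subtracting $\pi_i\risk_{\P_i}(f^*)\Pr(G)$, we obtain
\begin{align}\label{eq:local}
\E\big[\nu_{f_i}(\X_i)\,\one_G\big]\le\mu(\X_i)+\Pr(G^c)\int_{\X_i\times\Y}\psi_{f^*}\diff\P\,.
\end{align}

\smallskip\noindent\textit{Step 4: Summation.}
By \textbf{(R2)}, $\sum_i\one_{\X_i}\le\smax$. Summing \eqref{eq:local} over $i\in I_n$ and using \eqref{eq:glue} and \eqref{eq:good} yields $\E[\exc(\hat f_n)\one_G]\le\smax(3+2\risk^*)\,\eps$ for all large $n$. By Markov's inequality, for every $\delta>0$,
\begin{align*}
\limsup_{n\to\infty}\Pr\big(\exc(\hat f_n)>\delta\big)\le2\eps+\frac{\smax(3+2\risk^*)\,\eps}{\delta}\,.
\end{align*}
Letting $\eps\to0$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
By Lemma~\ref{lem:bayes}, for each $\eps>0$ there is $\delta>0$ such that $\exc(f)\le\delta$ implies $\|f-f^*\|_{L_p(\P^X)}\le\eps$. Hence $\Pr(\|\hat f_n-f^*\|_{L_p(\P^X)}>\eps)\le\Pr(\exc(\hat f_n)>\delta)$, which tends to $0$ by Theorem~\ref{thm:risk}.
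\end{proof}

\end{document}
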